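\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\C}{\mathcal{C}}

\begin{document}
\title{From Single Deadlines to Time Windows: Sharp Input Bounds for Prescribed-Time Safety in Convex Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Being safe at one prescribed time is easier than being safe throughout a time window. For double integrators with convex position constraints and norm-bounded inputs, we prove that the two tasks differ only by a universal factor in control authority. If every instant of the window can be met separately with input bound $M$, then one trajectory meets all of them with bound $\Gamma M$, where $\Gamma$ does not depend on the dimension, the norm or the safe set. The optimal factor is $2+\sqrt2+\sqrt3+\sqrt6$ for returning by a deadline and remaining safe, and an explicit constant below $2.205$ for remaining safe forever. We also determine it for every window that starts at a positive time, and bound it by $3/2+\sqrt2$ for finite windows that start immediately. For integrator chains of order three or more, no universal factor exists. On finite windows, the second-order result yields an always feasible safety filter for fully actuated systems whose drift is learned by a Gaussian process, provided that the actuators dominate the drift and its error bound.
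\end{abstract}

\section{Introduction}

\IEEEPARstart{M}{any} safety requirements come with a schedule. A manipulator may have to enter a shared workspace by an agreed time and stay there until a task is finished. Prescribed-time safety (PTSf) filters \cite{abel} handle deadlines through control barrier functions (CBFs) with growing gains. Huang \emph{et al.} \cite{huang} extend them to dynamics learned by a Gaussian process (GP) and consider two objectives: being in the safe set at a deadline, and remaining in it on an interval. Their guarantee assumes that a quadratic program (QP) is always feasible. With limited actuators, this leaves a basic question open: from which states can the requirement be met at all, and how much of this set can a simple filter certify?

Several recent works give sufficient conditions. Constricting tubes \cite{tubes} provide a feasibility test for prescribed-time recovery of general control-affine systems, and leave recursive feasibility and the gap to the optimum open. Invariant sets for second-order systems with bounded inputs are constructed in \cite{cortez} for boxes and in \cite{alyaseen} for unions of polytopes, in the latter case by limiting the speed. Feasibility of several high-order CBF constraints is analyzed in \cite{mousavi}, and online exploration restores feasibility in \cite{capone} when a valid CBF is given. Viability kernels can also be approximated numerically for a given system \cite{kaynama,mitchell}. To our knowledge, no explicit certificate is known to be within a constant factor of the optimal control authority for all convex safe sets.

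The closest mathematical results are the finiteness principles for smooth selection \cite{fil,jlo}. They state that a curve of controlled smoothness passes through a family of convex sets if this is possible for every subfamily of a certain size. They allow any order of smoothness and unrelated sets at different times. The size obtained in \cite{jlo} is exponential in the dimension, and the loss is an unspecified dimension-dependent constant. For interpolation without constraints, explicit constants of this kind go back to Favard, see \cite{deboor}.

In this paper, we show that the two objectives of \cite{huang} are equivalent up to a universal factor for double integrators with convex position constraints. The authority needed for one deadline is given by a distance formula. Checking deadlines \emph{one at a time} therefore characterizes safety on a whole window up to this factor, in every dimension and for any number of constraints. We find the optimal factor for all windows except finite ones that start immediately, where we bracket it. We then show that the principle fails from order three on, with a loss proportional to the eccentricity of the safe set. Finally, we derive a learning-based filter for fully actuated second-order systems whose feasibility follows from one test at the initial state. The constructions use classical tools, namely parabolic blends \cite{craig}, positive averaging operators \cite{devore}, and stored backup plans \cite{bastani,gatekeeper}.

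Section~\ref{sec:setting} formulates the problem, Section~\ref{sec:main} contains the results and their proofs, Section~\ref{sec:examples} compares them with existing approaches on two examples, and Section~\ref{sec:conclusion} concludes.

\section{Problem Setting and Preliminaries}\label{sec:setting}

\subsection{System Description}
We study the fully actuated system
\begin{equation}\label{eq:plant}
q^{(n)}=f(x)+g(x)u+d(x),\qquad u\in\mathbb U,
\end{equation}
with position $q\in\R^m$ and state $x=(q,\dot q,\dots,q^{(n-1)})$. The functions $f$ and $g$ are known and $d$ is unknown. The safe set $\C\subseteq\R^m$ is nonempty, closed and convex, and it constrains $q$. The simulation in \cite{huang} has this form with $n=2$ and a parallelogram $\C$.

The size of $q^{(n)}$ is measured in an arbitrary norm $\|\cdot\|$ with unit ball $\B$, and distances refer to the same norm. Componentwise limits correspond to a weighted maximum norm. We first treat $q^{(n)}$ as the input, and return to \eqref{eq:plant} in Section~\ref{sec:filter}.

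\subsection{Safety at a Deadline and on a Window}
A \emph{window} is an interval $W=[T_1,T_2]$ with $0\le T_1<T_2\le\infty$, read as $[T_1,\infty)$ if $T_2=\infty$. A \emph{motion} from $x$ is a curve $q$ on $[0,T_2]$ with initial state $x$ and locally Lipschitz $q^{(n-1)}$. Its \emph{effort} is $\operatorname{ess\,sup}_t\|q^{(n)}(t)\|$. The motion with zero effort is the \emph{coasting} polynomial
\[
p(s)=\sum\nolimits_{i=0}^{n-1}q^{(i)}(0)\,s^i/i!.
\]

\begin{definition}[Required authority]
A motion is \emph{safe on $W$} if $q(t)\in\C$ for all $t\in W$. The infimum of the efforts of such motions is denoted by $M^\star=M^\star(x,W)$.
\end{definition}

\begin{definition}[Single-deadline authority]
We set
\begin{equation}\label{eq:test}
M^\circ=M^\circ(x,W)=\sup_{s\in W,\ s>0}\frac{n!\,\dist(p(s),\C)}{s^n}.
\end{equation}
\end{definition}

\begin{lemma}\label{lem:single}
The least effort that achieves $q(s)\in\C$ at one time $s>0$ is $n!\dist(p(s),\C)/s^n$. In particular, $M^\circ\le M^\star$.
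\end{lemma}
\begin{IEEEproof}
By Taylor's formula, effort at most $M$ implies $q(s)-p(s)\in(Ms^n/n!)\B$. Every point of this ball is reached with a constant input.
\end{IEEEproof}

Thus $M^\circ$ allows a different input for each deadline, whereas $M^\star$ asks for one input that serves all of them. We seek the worst-case ratio $M^\star/M^\circ$, which is invariant under rescaling of space and time. For $n=1$ the two quantities coincide, since one can move to a nearest safe point and stop.

\section{Control Authority for Prescribed-Time Safety}\label{sec:main}

\subsection{Second-Order Systems}
We begin with the constants. For $\lambda>1$, let
\[
V(\lambda)=\frac{\lambda^2+1}{2(\lambda-1)}=1+\frac{\lambda-1}{2}+\frac1{\lambda-1}.
\]
This function is convex, with minimum $1+\sqrt2$ at $\lambda=1+\sqrt2$. If $T_1>0$, we put
\begin{equation}\label{eq:SV}
S=\min\{T_2/T_1,\,1+\sqrt2\},\qquad V_*=V(S).
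\end{equation}
For $0<a<b<c$, let $w=(c-b)/(c-a)$ and write
\[
[F]=wF(a)-F(b)+(1-w)F(c)
\]
for a function $F$ of $\sigma>0$. With the positive numbers $I_0=[-\ln\sigma]$, $I_1=[\sigma\ln\sigma]$ and $k=\frac12(wa^2+b^2+(1-w)c^2)$, define
\begin{equation}\label{eq:G0}
\Gamma_0=\inf_{0<a<b<c}\ kI_0/I_1^2 .
\end{equation}
The triple $(0.4,1,10)$ shows that $\Gamma_0<2.205$. Numerically, $\Gamma_0\approx2.20$. Finally, let
\[
\Gamma(W)=\begin{cases}
1+V_*+\sqrt{V_*^2+(1+V_*)^2}, & T_1>0,\\
\Gamma_0, & W=[0,\infty),\\
3/2+\sqrt2, & T_1=0,\ T_2<\infty.
\end{cases}
\]
For $T_1>0$ and $T_2\ge(1+\sqrt2)T_1$, including $T_2=\infty$, this gives $\Gamma(W)=2+\sqrt2+\sqrt3+\sqrt6\approx7.596$.

\begin{theorem}\label{thm:main}
Let $n=2$. For every dimension, norm, nonempty closed convex set $\C$, window $W$ and initial state,
\begin{equation}\label{eq:main}
M^\circ\le M^\star\le\Gamma(W)\,M^\circ .
\end{equation}
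If $T_2$ and $M^\circ$ are finite, a safe motion with effort at most $\Gamma(W)M^\circ$ is given explicitly in the proof. Moreover, for every $W$ and $\epsilon>0$ the following hold.
\begin{enumerate}
\item[(a)] If $T_1>0$, then for every norm on $\R^m$ with $m\ge2$ there are a polyhedron with nonempty interior and an initial state such that $M^\circ\le1$ and $M^\star\ge\Gamma(W)-\epsilon$.
\item[(b)] If $T_1=0$, then for the maximum norm in a sufficiently high dimension there are a polyhedron with nonempty interior and an initial state such that $M^\circ\le1$ and $M^\star\ge\Gamma_0-\epsilon$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Parts 1--3 establish \eqref{eq:main}, and Parts 4 and 5 establish (a) and (b). In view of Lemma~\ref{lem:single}, only the upper bound in \eqref{eq:main} needs proof. The cases $M^\circ\in\{0,\infty\}$ are trivial, so we normalize $M^\circ=1$. For $s\in W$, let $y(s)$ be the point of least Euclidean norm among the points of $\C$ nearest to $p(s)$. This choice is measurable, and
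\begin{equation}\label{eq:e}
e(s):=y(s)-p(s),\qquad \|e(s)\|\le s^2/2 .
\end{equation}
If $T_1=0$, then $p(0)\in\C$ because $\C$ is closed.

We will use the following blending construction. Let $L$ be the piecewise affine interpolant of $y$ at increasing nodes $s_j\in W$. It takes values in $\C$. Since $p$ is affine, $L-p$ interpolates $e$, and by \eqref{eq:e} its slope between consecutive nodes $s$ and $\lambda s$ has norm at most $sV(\lambda)$. Hence the velocity jump $J_j$ of $L$ at an interior node satisfies
\begin{equation}\label{eq:jump}
\|J_j\|\le s_jV(s_{j+1}/s_j)+s_{j-1}V(s_j/s_{j-1}).
\end{equation}
On nonoverlapping intervals $[s_j-h_j,s_j+h_j]\subseteq[s_{j-1},s_{j+1}]$, replace $L$ by the parabola with acceleration $J_j/(2h_j)$ that matches its value and velocity at both ends. This parabola is the B\'ezier curve with control points $L(s_j-h_j)$, $L(s_j)$ and $L(s_j+h_j)$, so it stays in $\C$.

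\emph{Part 1: $W=[0,T_2]$ with $T_2<\infty$.}
Choose $\lambda>1$ with $z:=\lambda+1/\lambda=2+2\sqrt2$. Use the nodes $s_j=T_2\lambda^j$ for $j\le0$, and $h_j=s_j(\lambda-1)/(\lambda+1)$ for $j<0$. Consecutive blending intervals share only an endpoint. By \eqref{eq:jump}, the effort is at most
\[
\frac{V(\lambda)(1+1/\lambda)(\lambda+1)}{2(\lambda-1)}=\frac{z(z+2)}{4(z-2)}=\frac32+\sqrt2 .
\]
As $t\downarrow0$, the blended curve satisfies $q-p=O(t^2)$ and $\dot q-\dot p=O(t)$. It therefore has the correct initial state.

\emph{Part 2: $W=[0,\infty)$.}
Fix $0<a<b<c$ and consider the tent function
\[
\psi(\sigma)=w(\sigma-a)_+-(\sigma-b)_++(1-w)(\sigma-c)_+ .
\]
It is nonnegative and supported on $[a,c]$. Integration by parts gives $[F]=\int\psi F''$ whenever $F'$ is absolutely continuous. In particular, $I_0=\int\psi\sigma^{-2}$ and $I_1=\int\psi\sigma^{-1}$. Multiplying $(a,b,c)$ by $\rho>0$ multiplies $(I_0,I_1,k)$ by $(1,\rho,\rho^2)$. We may thus arrange $I_0=I_1$ without changing $kI_0/I_1^2$. Then $\psi/(I_0\sigma^2)$ is a probability density with mean one, and
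\[
q(t)=\frac1{I_0}\int y(t\sigma)\,\frac{\psi(\sigma)}{\sigma^2}\,d\sigma\in\C .
\]
Let $H''(s)=e(s)/s^2$ with $H(0)=H'(0)=0$. Because $p$ is affine and the mean is one,
\[
q(t)=p(t)+\frac{wH(at)-H(bt)+(1-w)H(ct)}{I_0}.
\]
So $q$ has the correct initial state, and almost everywhere
\[
\ddot q(t)=\frac{w\,e(at)-e(bt)+(1-w)\,e(ct)}{I_0\,t^2}.
\]
By \eqref{eq:e}, the effort is at most $k/I_0=kI_0/I_1^2$. Taking the infimum gives $M^\star\le\Gamma_0$.

\emph{Part 3: $T_1>0$.}
Rescale time so that $T_1=1$ and write $\Gamma=\Gamma(W)$. We have $\Gamma>7.5$ and $\Gamma^2-V_*^2=2\Gamma(1+V_*)$. The latter identity shows that
\begin{equation}\label{eq:theta}
\theta:=\frac{1+V_*}{\Gamma+V_*}\quad\text{satisfies}\quad 1-\theta=\frac{1+V_*}{\Gamma-V_*}.
\end{equation}
For $\alpha,\beta\ge0$, define
\[
\phi_{\alpha,\beta}(t)=\begin{cases}
-(\beta+(1-\theta)\alpha)/\theta, & 0\le t<\theta,\\
(\beta+(2-\theta)\alpha)/(1-\theta), & \theta\le t\le1 .
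\end{cases}
\]
Direct integration yields
\begin{equation}\label{eq:moments}
\int_0^1\phi_{\alpha,\beta}\,dt=\alpha,\qquad\int_0^1(1-t)\phi_{\alpha,\beta}\,dt=-\frac\beta2 ,
\end{equation}
and \eqref{eq:theta} gives $\phi_{V_*,1}=\Gamma\operatorname{sign}(t-\theta)$ almost everywhere. Let $\alpha_1=1/(2(S-1))$ and $\alpha_2=S^2\alpha_1$, so that $\alpha_1+\alpha_2=V_*$. On $[0,1]$, apply
\[
\ddot q=-2\phi_{\alpha_1,1}\,e(1)+2S^{-2}\phi_{\alpha_2,0}\,e(S).
\]
The two scalar functions have the same sign and sum to $\phi_{V_*,1}$. Hence $\|\ddot q\|\le\Gamma$ by \eqref{eq:e}. By \eqref{eq:moments},
\[
q(1)=y(1),\qquad\dot q(1)=\frac{y(S)-y(1)}{S-1}.
\]
It remains to continue the motion within $\C$. There are three cases.

If $T_2\le1+\sqrt2$, then $S=T_2$, and we coast along the segment from $y(1)$ to $y(S)$. In the other two cases, $S=V_*=1+\sqrt2$.

If $\ell:=T_2-1\in(\sqrt2,2\sqrt2]$, apply the constant acceleration that reaches $y(T_2)$ at time $T_2$. The middle control point $y(1)+\ell\dot q(1)/2$ of this parabola lies between $y(1)$ and $y(S)$, so the parabola stays in $\C$. Since $\|\dot q(1)-\dot p\|\le V_*$, its acceleration has norm at most
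\[
\frac{T_2^2+1+2\ell V_*}{\ell^2}=1+\frac{2(1+V_*)}{\ell}+\frac2{\ell^2}<7 .
\]

If $T_2>1+2\sqrt2$, then $T_2/S>3/2$. Take $s_0=1$ and $s_j=S\lambda^{j-1}$ for $j\ge1$, ending at $T_2$ if it is finite. For $T_2/S\le9$, choose $\lambda=T_2/S$. Otherwise we can choose $\lambda\in[3,9]$. The blends with $h_j=s_j/2$ fit between their neighboring nodes and do not overlap. We have $V\le41/8$ on $[3/2,9]$, and $V(\lambda')\le\lambda'$ for $\lambda'\ge1+\sqrt2$. By \eqref{eq:jump}, the accelerations have norm at most $41/8+1<7$. This completes the proof of \eqref{eq:main}.

\emph{Part 4: proof of (a).}
Keep $T_1=1$. Choose a unit vector $\xi$, a functional $\nu$ of dual norm one with $\nu(\xi)=1$, and a vector $v\ne0$ with $\nu(v)=0$. For large $K$, start from $q(0)=0$ and $\dot q(0)=Kv$. Let
\[
\omega(s)=\tfrac12-V_*(s-1),\qquad\C=\{Ksv+\omega(s)\xi:\ s\in W\}.
\]
By \eqref{eq:SV}, $V_*\le V(s)$ for all $s\in W$ with $s>1$. Hence $|\omega(s)|\le s^2/2$ on $W$, and $M^\circ\le1$.

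Consider a safe motion with effort $M\le\Gamma+1$. Let $\nu'$ be a functional with $\nu'(v)=1$ and $\nu'(\xi)=0$, and put $\tau=\nu'(q)/K$ and $\zeta=\nu(q)$. Then $\tau(1)$ and $\dot\tau(1)$ both equal $1+O(1/K)$, and $\zeta=\omega(\tau)$ on $W$. Consequently, $\zeta(1)=\frac12+O(1/K)$ and $\dot\zeta(1)=-V_*+O(1/K)$. As $\zeta(0)=\dot\zeta(0)=0$ and $|\ddot\zeta|\le M$,
\begin{align*}
M\int_0^1|\theta-t|\,dt&\ge\int_0^1(\theta-t)\ddot\zeta\,dt=\zeta(1)-(1-\theta)\dot\zeta(1)\\
&=\tfrac12+(1-\theta)V_*+O(1/K).
\end{align*}
On the other hand, \eqref{eq:moments} gives
\[
\tfrac12+(1-\theta)V_*=\int_0^1(t-\theta)\phi_{V_*,1}\,dt=\Gamma\int_0^1|\theta-t|\,dt .
\]
Thus $M^\star\ge\Gamma-O(1/K)$. To obtain a nonempty interior, replace $\C$ by $\C+\epsilon'[-1,1]^m$. This does not increase $M^\circ$. By the Arzel\`a--Ascoli theorem, $M^\star$ tends to its previous value as $\epsilon'\downarrow0$.

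\emph{Part 5: proof of (b).}
We first extract an extremal function from \eqref{eq:G0}. Let
\[
\Omega(\sigma)=(2\sigma+1)\ln\sigma,\qquad F(\sigma)=\sigma^2/2-\Gamma_0\Omega(\sigma).
\]
For every triple, $[\Omega]=2I_1-I_0\le I_1^2/I_0$. Therefore
\[
[F]=k-b^2-\Gamma_0[\Omega]\ge-b^2 .
\]
The greatest convex minorant $\hat F$ of $F$ on $(0,\infty)$ is the infimum over two-point convex combinations. It follows that $F-\sigma^2\le\hat F\le F$, and hence
\begin{equation}\label{eq:Phi}
\Phi:=\Gamma_0\Omega+\hat F\quad\text{satisfies}\quad|\Phi(\sigma)|\le\sigma^2/2 .
\end{equation}

Rescale time so that $T_2\ge1$. Fix $\lambda>1$, $N\ge2$ and $K>0$, and set $t_i=\lambda^{i-N}$ for $0\le i\le N$. For a sequence $(X_i)$ and $0<j<N$, write
\[
\Delta_j(X_i)=\frac{X_{j+1}-X_j}{t_{j+1}-t_j}-\frac{X_j-X_{j-1}}{t_j-t_{j-1}} .
\]
One computes $\Delta_j(-\ln t_i)=(\ln\lambda)/t_j$ and $\Delta_j(t_i\ln t_i)=\ln\lambda$. For fixed $s>0$,
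\[
t\,\Phi(s/t)=\Gamma_0(2s+t)(\ln s-\ln t)+t\hat F(s/t),
\]
and the last term is convex in $t>0$. Therefore
\begin{equation}\label{eq:delta}
\Delta_j\big(t_i\Phi(s/t_i)\big)\ge\Gamma_0\ln\lambda\,(2s/t_j-1).
\end{equation}
Let $\C\subset\R^{N+2}$ consist of all points $(K\tau,z_0,\dots,z_N)$ with
\begin{equation}\label{eq:poly}
\Delta_j(z_i/t_i)\ge\Gamma_0\ln\lambda\,(2\tau/t_j-1),\qquad0<j<N .
\end{equation}
These inequalities have linearly independent normals, so $\C$ has nonempty interior. Start at the origin with velocity $(K,0,\dots,0)$. By \eqref{eq:delta}, the point with $\tau=s$ and $z_i=t_i^2\Phi(s/t_i)$ belongs to $\C$. By \eqref{eq:Phi}, it is within $s^2/2$ of $p(s)$ in the maximum norm. Thus $M^\circ\le1$.

Now take a safe motion with effort $M$, and put $E_{ij}=z_j(t_i)/t_j$. We have $|\tau(t)-t|\le Mt^2/(2K)$. The $j$th inequality in \eqref{eq:poly} at time $t_j$, and the bound $|\ddot z_j|\le M$, give respectively
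\begin{align*}
\Delta_j(E_{ji})&\ge\Gamma_0\ln\lambda\,(1-M/K),\\
\Delta_j(E_{ij})&\le M(\lambda-1/\lambda)/2,
\end{align*}
where $\Delta_j$ acts on the index $i$. The difference of the left-hand sides is $B_j-B_{j-1}$, where
\[
B_j=\frac{E_{j,j+1}-E_{j+1,j}}{t_{j+1}-t_j}.
\]
From $|z_j(t)|\le Mt^2/2$ we get $|B_j|\le M\lambda^2/(\lambda-1)$. Summing over $j=1,\dots,N-1$ yields
\[
\Gamma_0\ln\lambda\Big(1-\frac MK\Big)\le\frac M2\Big(\lambda-\frac1\lambda\Big)+\frac{2M\lambda^2}{(\lambda-1)(N-1)} .
\]
Since $(\lambda-1/\lambda)/(2\ln\lambda)\to1$ as $\lambda\downarrow1$, choosing $\lambda$ close to one and then $K$ and $N$ large forces $M\ge\Gamma_0-\epsilon$.
\end{IEEEproof}

Theorem~\ref{thm:main} places the set of states that can be made safe with effort $M$ between two explicit convex sets, $\{\Gamma(W)M^\circ\le M\}$ and $\{M^\circ\le M\}$. For $W=[0,\infty)$, the quantity $M^\circ$ is homogeneous of degree two in the velocity. Hence, if a state $(q,v)$ can be kept safe forever with effort $M$, then $(q,0.67v)$ passes the test $\Gamma_0M^\circ\le M$. At every position and in every direction, the test certifies more than two thirds of the largest safe speed.

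\begin{remark}
For $0<T_1<T_2<\infty$, Part 3 uses only $O(1+\log(T_2/T_1))$ nearest points, at times that depend on $W$ alone. The supremum in \eqref{eq:test} can be restricted to these times without affecting \eqref{eq:main}.
\end{remark}

\begin{remark}
On the window, Parts 1--3 only form convex combinations of the space-time points $(s,y(s))$. Thus \eqref{eq:main} also holds for nonempty moving sets $\C(s)$, $s\in W$, with closed convex graph, when $\C(s)$ replaces $\C$ in \eqref{eq:test}.
\end{remark}

\begin{remark}
Two constants remain undetermined. For finite windows with $T_1=0$, we only know that the optimal factor lies in $[\Gamma_0,\,3/2+\sqrt2]$. For $T_1=0$ and a specific norm, such as the Euclidean one, the optimal factor may be smaller than $\Gamma_0$.
\end{remark}

\subsection{Systems of Higher Order}
The preceding proof works because nontrivial positive averages can reproduce affine functions. They cannot also reproduce quadratics, which is the familiar limit of positive approximation \cite{devore}. The next result shows that no other construction avoids this obstacle. We say that $\C$ has \emph{eccentricity at most $\kappa$} if $z+\rho\B\subseteq\C\subseteq z+\kappa\rho\B$ for some $z\in\R^m$ and $\rho>0$.

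\begin{theorem}\label{thm:higher}
Let $n\ge3$ and let $W$ be a window with $T_2\ge2T_1$.
\begin{enumerate}
\item[(a)] If $\C$ has eccentricity at most $\kappa$, then $M^\star\le C_n\kappa M^\circ$, where $C_n$ depends only on $n$.
\item[(b)] For every $\kappa\ge3$, there are a triangle of eccentricity at most $\kappa$ in $\R^2$ with the maximum norm, and an initial state, such that $0<M^\circ<\infty$ and
\[
M^\star\ge\frac{\kappa-1}{10\,n!}\,M^\circ .
\]
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
(a) We may assume $0<M^\circ<\infty$. Translate and rescale space so that $z=0$ and $\rho=1$, and then rescale time so that $M^\circ=n!$. For $s\in W$,
\[
p(s)\in\C+s^n\B\subseteq(1+s^n)\C,\qquad\|p(s)\|\le\kappa+s^n .
\]
Write $p(s)=\sum_{i<n}p_is^i$. Below, $C_n$ may change from line to line.

Suppose that $T_1\le1$, and let $\ell=\min\{T_2,2\}$. Then $[\ell/2,\ell]\subseteq W$, and interpolation at $n$ equally spaced points of this interval gives $\|p_i\|\le C_n\kappa\ell^{-i}$. The motion $q(t)=p(t)/(1+t^n)$ has the correct initial state and is safe on $W$. For $0\le i<n$ and $t\ge0$, the $n$th derivative of $t^i/(1+t^n)$ is bounded in absolute value by $C_n\min\{t,1\}^i$. For $t\le T_2$, this is at most $C_n\ell^i$. Hence the effort is at most $C_n\kappa$.

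If $T_1>1$, interpolation on $[T_1,2T_1]$ gives $\|p_i\|\le C_n\kappa T_1^{n-i}$. Fix a smooth function $\chi$ that equals one near zero and vanishes on $[1,\infty)$. Then $q(t)=\chi(t/T_1)p(t)$ has effort at most $C_n\kappa$, and it equals $0\in\C$ on $W$.

(b) Rescale time so that $[1,2]\subseteq W$. Let $K=\kappa-1\ge2$ and choose the initial state whose coasting polynomial is
\[
p(s)=\big(K\zeta(s)^2,\ \zeta(s)\big),\qquad\zeta(s)=2K(s-3/2).
\]
This requires $n\ge3$. With $s_1=4K^3$ and $X=K\zeta(s_1)^2$, let
\[
\C=\{(q_1,q_2):\ K|q_2|\le q_1\le X\}.
\]
The squares centered at $(X/2,0)$ with half-sides $X/(2K+2)$ and $X/2$ show that the eccentricity is at most $\kappa$.

For $0\le s\le s_1$, the point $p(s)$ lies in $\C$ unless $|\zeta(s)|<1$. In that case $s\in[1,2]$, and the distance to $\C$ is at most $|\zeta|-\zeta^2\le1/4$. For $s>s_1$, the distance is at most $\|p(s)\|\le4K^3s^2\le s^n$. Thus $0<M^\circ\le n!$.

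A motion with effort $M$ satisfies $\|q-p\|\le2M$ and $\|\dot q-\dot p\|\le2M$ on $[0,2]$. At the times $t_\pm=3/2\pm1/(4K)$, we have $\zeta=\pm1/2$. Safety then requires $|q_2(t_\pm)|\le1/4+2M/K$, so
\[
1-\frac MK\le q_2(t_+)-q_2(t_-)\le\frac12+\frac{4M}K .
\]
Therefore $M\ge K/10$.
\end{IEEEproof}

The worst-case ratio thus grows linearly with the eccentricity for every fixed $n\ge3$. A factor independent of the safe set exists exactly for $n\le2$.

\subsection{A Safety Filter with Learning Uncertainty}\label{sec:filter}
We return to \eqref{eq:plant} with $n=2$ and a finite window $W$, and write $\Gamma=\Gamma(W)$. Let $\mathbb X$ be a compact set of states, and let $\mu$ be the GP posterior mean of $d$.

\begin{assumption}\label{as:gp}
The functions $f,g,d,\mu,\eta$ are continuous on $\mathbb X$, $g$ is invertible there, and with probability at least $1-\delta$,
\[
d(x)-\mu(x)\in\mathbb E(x):=\prod\nolimits_{j=1}^m[-\eta_j(x),\eta_j(x)]\quad\forall x\in\mathbb X .
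\]
\end{assumption}

Such error bounds are derived in \cite{lederer} and used in \cite{huang}. The second assumption requires the actuators to dominate the learned drift and its error bound.

\begin{assumption}\label{as:auth}
Let $\mathbb A(x)=f(x)+\mu(x)+g(x)\mathbb U$. There are constants $0<\underline M\le\overline M<\infty$ such that, on $\mathbb X$,
\[
\underline M\,\B+\mathbb E(x)\subseteq\mathbb A(x),\qquad\mathbb A(x)+\mathbb E(x)\subseteq\overline M\,\B .
\]
The interior of $\mathbb X$ contains all states that can be reached from $x(0)$ during $[0,T_2]$ with effort at most $\overline M$.
\end{assumption}

The filter generates a reference $r$ with $(r,\dot r)(0)=x(0)$ and stores a backup plan, following the switching logic of \cite{bastani,gatekeeper}. Let $W_t=[\max\{T_1-t,0\},\,T_2-t]$ be the remaining window at time $t<T_2$. We call a state $x$ \emph{certified at time $t$} if
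\begin{equation}\label{eq:cert}
\Gamma\,M^\circ(x,W_t)\le\underline M .
\end{equation}
The definition of $\Gamma(\cdot)$ shows that $\Gamma(W_t)\le\Gamma$. Hence Theorem~\ref{thm:main} provides a safe plan with effort at most $\underline M$ from every certified state. Initially, the filter stores the plan from $x(0)$.

Fix decision times $0=t_0<\dots<t_N=T_2$. At time $t_i$, a nominal controller proposes an acceleration on $[t_i,t_{i+1}]$, which defines a continuation of $r$. The proposal is accepted if
\begin{enumerate}
\item its effort is at most $\underline M$,
\item its positions lie in $\C$ at all times in $W\cap[t_i,t_{i+1}]$, and
\item its final state is certified at time $t_{i+1}$, or $i+1=N$.
\end{enumerate}
After acceptance, $r$ follows the proposal, and the plan from its final state is stored if $i+1<N$. After rejection, $r$ follows the stored plan. The plant tracks $r$ by the standard robust law
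\begin{equation}\label{eq:law}
u=g^{-1}\Big(\ddot r-f-\mu-\diag(\eta)\,\sat\frac{\dot q-\dot r}{\varepsilon}\Big),
\end{equation}
where $\sat$ is the componentwise saturation to $[-1,1]$. For $\varepsilon=0$, the last factor is the set-valued sign of $\dot q-\dot r$, and the closed loop is a differential inclusion.

\begin{theorem}\label{thm:filter}
Let $n=2$, $T_2<\infty$ and $\varepsilon\ge0$, and let Assumptions~\ref{as:gp} and~\ref{as:auth} hold. With probability at least $1-\delta$, the following statements hold.
\begin{enumerate}
\item[(a)] If $x(0)$ is certified at time $0$, then for arbitrary proposals the filter is defined up to $T_2$ and $u\in\mathbb U$. Moreover, $r(t)\in\C$ on $W$, and every closed-loop solution satisfies $\|q(t)-r(t)\|_\infty\le\varepsilon t$. In particular, $q$ is safe on $W$ if $\varepsilon=0$.
\item[(b)] If the proposals are the pieces of a motion from $x(0)$ that is safe on $W$ and has effort at most $\underline M/\Gamma$, then $x(0)$ is certified and all proposals are accepted.
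\item[(c)] If $M^\circ(x(0),W)>\overline M$, then no input in $\mathbb U$ achieves safety on $W$, even if $d$ is known.
\end{enumerate}
Suppose in addition that $f=\mu=0$, $g=I$, $\eta$ is constant and $\mathbb U=\underline M\B+\mathbb E$. If $M^\circ(x(0),W)>\underline M$, then there is a constant $d\in\mathbb E$ for which no input in $\mathbb U$ achieves safety on $W$.
\end{theorem}

\begin{IEEEproof}
We work on the event in Assumption~\ref{as:gp}. While the state is in $\mathbb X$, every input in $\mathbb U$ produces $\ddot q\in\overline M\B$. By Assumption~\ref{as:auth}, the state cannot reach the boundary of $\mathbb X$ by time $T_2$. Lemma~\ref{lem:single} now gives (c).

For (a), induction over the decision times shows that the stored plan continues the current reference, is safe on the remaining window, and has effort at most $\underline M$. Indeed, acceptance renews this property by Theorem~\ref{thm:main}, and rejection preserves it. Hence $r$ is safe on $W$ and $\ddot r\in\underline M\B$. By \eqref{eq:law},
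\[
f+\mu+gu\in\underline M\B+\mathbb E\subseteq\mathbb A,
\]
so $u\in\mathbb U$. The closed-loop right-hand side is bounded and measurable in time. It is continuous in the state if $\varepsilon>0$, and upper semicontinuous with compact convex values if $\varepsilon=0$. Solutions therefore exist on $[0,T_2]$. The error $v=\dot q-\dot r$ starts at zero, and almost everywhere on $\{|v_j|>\varepsilon\}$,
\[
\tfrac{d}{dt}|v_j|\le|d_j-\mu_j|-\eta_j\le0 .
\]
Thus $|v_j|\le\varepsilon$, and integration proves (a).

In (b), every tail of the nominal motion is safe on the remaining window. By Lemma~\ref{lem:single}, its state satisfies \eqref{eq:cert} at each decision time before $T_2$. All proposals are then accepted by induction.

For the last statement, there is $s\in W$, $s>0$, such that $p(s)+(s^2/2)\underline M\B$ is disjoint from $\C$. Strict separation gives a functional $\nu$ of dual norm one with
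\[
\nu(p(s))-s^2\underline M/2>\sup\nolimits_{\C}\nu .
\]
Let $d$ maximize $\nu$ over $\mathbb E$. Since $\mathbb E=-\mathbb E$, we have $\nu(u+d)\ge-\underline M$ for all $u\in\mathbb U$. Hence $q(s)\notin\C$ for every input.
\end{IEEEproof}

Theorem~\ref{thm:filter} replaces the assumption of feasibility at all states and times in \cite{huang} by the single test \eqref{eq:cert} at the initial state. For a nonlinear plant, the sufficient and necessary thresholds differ by the factor $\Gamma\overline M/\underline M$. For a double integrator with $|u_j|\le\bar u$ and $|d_j|\le\bar\eta<\bar u$, the factor is $\Gamma$ alone. In the maximum norm, $\Gamma M^\circ\le\bar u-\bar\eta$ is sufficient for safety against all such $d$, and $M^\circ\le\bar u-\bar\eta$ is necessary.

\begin{remark}
To obtain exact safety with $\varepsilon>0$, run the filter on the convex set $\{z:\ z+\varepsilon T_2[-1,1]^m\subseteq\C\}$, provided that it is nonempty and $x(0)$ is certified for it.
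\end{remark}

\section{Analytical Examples}\label{sec:examples}
The first example shows that growing barrier gains do not by themselves give a bound like \eqref{eq:main}. Consider $\ddot q=u$ with $\C=[0,\infty)$, $W=[0,1]$, $q(0)=1-\tau$ and $\dot q(0)=-1$, where $0<\tau\le1/2$. The constant input $2\tau$ yields
\[
q(t)=(1-t)(1-\tau(1+t))\ge0,
\]
so $M^\star\le2\tau$. Now apply the filter of \cite{huang} with zero nominal input, an exact model, the gain $\varphi=(1-t)^{-2}$ and the admissible constants $c_1=c_2=4$. Its constraint is
\[
u+8\varphi\dot q+(16\varphi^2+4\dot\varphi)q\ge0 .
\]
Along the coasting motion, $u=0$ is feasible whenever $2\varphi q\ge1$. This holds until $1-t=\tau+2\tau^2$, when $q=2\tau^2$ and $\dot q=-1$. By Lemma~\ref{lem:single} with $s=4\tau^2$, every safe continuation from there has effort at least $1/(4\tau^2)$. For any fixed input bound and small $\tau$, the QP therefore becomes infeasible. The same initial state passes \eqref{eq:cert} as soon as $\underline M\ge(3+2\sqrt2)\tau$.

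The second example shows that checking one \emph{constraint} at a time cannot replace checking one \emph{deadline} at a time. Take the wedge $|q_2|\le\beta q_1$ with $0<\beta<1$, the maximum norm, $W=[0,\infty)$, $q(0)=(1,0)$ and $\dot q(0)=(-1,0)$. Either face alone is respected by a lateral acceleration of size $\beta/2$. The two faces together imply $q_1\ge0$, which requires effort $1/2$. The ratio is unbounded as $\beta\downarrow0$. In contrast, \eqref{eq:test} gives $M^\circ=\sup_{s\ge1}2(s-1)/s^2=1/2=M^\star$.

\section{Conclusions}\label{sec:conclusion}
For double integrators with convex position constraints and norm-bounded inputs, the ability to meet each deadline separately implies safety on the whole window, at a cost in authority that depends only on the window. We determined the optimal factor for all windows except finite ones that start immediately, and showed that no factor independent of the safe set exists at higher order. For fully actuated second-order systems with enough authority to dominate the learned drift, the result gives a feasible prescribed-time safety filter together with a bound on its conservatism.

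\end{document}
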